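# A SHORT PROOF OF LACHOUT'S LIMIT THEOREM FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

Lachout (1992) proved that weighted empirical processes with continuous, coordinatewise monotone arguments converge in the space $D_d(0,1)$ to a Gaussian process. His assumptions are negligible weights, convergent covariances, and domination and disjointness conditions on boxes. We give an elementary proof based on symmetrization and the reflection principle, with no chaining, entropy bound or Skorokhod-space tightness criterion. The two conditions on boxes are needed only for slabs, and domination only in the limit.

## 1. INTRODUCTION

The main result of Lachout [5, Theorem 2] is a functional limit theorem for a class of empirical processes that arise from regression residuals. Its difficulty lies in tightness. The original proof estimates mixed fourth moments of increments over neighbouring boxes, in the cube and on its faces. It then invokes the criterion of [4], which extends the fluctuation theory of Billingsley [2] and of Bickel and Wichura [1]. General limit theorems for triangular arrays [10], [12, Section 2.11] offer another route, but they rest on entropy bounds and chaining. Marckert [6] has an elementary proof for the classical unweighted process on the line.

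The proof below uses a single grid. When one coordinate of the argument moves through a short interval, only the observations in one slab matter. After symmetrization, $d$ reflections bound the supremum over that slab by a single sum of random signs. The fourth moment of this sum is asymptotically at most a constant times the *square* of the mass of the slab. These squares have a small total, and tightness follows.

The ingredients are classical. Symmetrization followed by Lévy's inequality was used for weighted empirical processes on the line by Marcus and Zinn [7], the work closest in method. Applying a maximal inequality one coordinate at a time goes back at least to Wichura [13]. Our Lemma 1 is a form of the multiparameter Lévy inequality, cf. Paranjape and Park [9]. For i.i.d. vectors, it is known that oscillations can be controlled through the marginals alone; see the appendix of Segers [11], who credits Einmahl and Tsukahara. Our contribution is to combine these ideas into a direct proof of the whole theorem. All the maximal inequalities are proved here. We quote only Lindeberg's central limit theorem and the basic facts on weak convergence stated in Section 4.

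The following notation is used.

- Coordinates are written as superscripts. Inequalities and minima $\wedge$ of vectors are coordinatewise.
- A law and its distribution function share a symbol, with $F(x)=P(X<x)$.
- For a function $f$ on $[0,1]^d$, put $\|f\|=\sup_t|f(t)|$ and $\omega(f,h)=\sup\{|f(t)-f(s)|:\max_u|t^u-s^u|<h\}$.
- $C$ is the space of continuous functions on $[0,1]^d$ with the norm $\|\cdot\|$.
- $D_d(0,1)$ is the Skorokhod space [8], taken with continuity from below to match the strict inequalities.

## 2. MAIN RESULTS

For each $n$, let $X_{1n},\dots,X_{nn}$ be independent random vectors in $\mathbb R^d$ with law $F_n$. We study

$$Z_n(t)=\sum_{i=1}^n\sum_{j=1}^{k(i,n)}a_{ijn}\big(I(X_{in}<\varphi_{ijn}(t))-F_n(\varphi_{ijn}(t))\big),\qquad t\in[0,1]^d. \tag{1}$$

The weights $a_{ijn}$ are real. Throughout, each $\varphi_{ijn}$ has the form $\varphi(t)=(\varphi^1(t^1),\dots,\varphi^d(t^d))$ with continuous nondecreasing $\varphi^u:[0,1]\to[-\infty,\infty]$. The covariance function of $Z_n$ is

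$$H_n(t,s)=\sum_i\sum_{j,l}a_{ijn}a_{iln}\big(F_n(\varphi_{ijn}(t)\wedge\varphi_{iln}(s))-F_n(\varphi_{ijn}(t))F_n(\varphi_{iln}(s))\big).$$

**Definition 1.** For $1\le u\le d$ and $0\le\alpha\le\beta\le1$, the *slab* $L=L_u(\alpha,\beta)$ and its image under $\varphi$ are

$$\begin{aligned}
L&=\{x\in\mathbb R^d:\ \alpha\le x^u<\beta,\ \ x^v<1\text{ for }v\ne u\},\\
\varphi(L)&=\{x\in\mathbb R^d:\ \varphi^u(\alpha)\le x^u<\varphi^u(\beta),\ \ x^v<\varphi^v(1)\text{ for }v\ne u\}.
\end{aligned}$$

The family of the $dm$ slabs $L_u\big(\frac{q-1}m,\frac qm\big)$, $1\le u\le d$, $1\le q\le m$, is denoted by $\mathcal L_m$.

**Definition 2.** The *mass* of a slab and the *maximal weight* are

$$V_n(L)=\sum_{i,j}a_{ijn}^2F_n(\varphi_{ijn}(L)),\qquad \delta_n=\max_i\sum_j|a_{ijn}|.$$

**Theorem 1.** Suppose that

$$F_n(\varphi_{ijn}(L)\cap\varphi_{iln}(L))=0\qquad\text{for every slab }L,\text{ every }i\text{ and all }j\ne l. \tag{2}$$

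Then, for every $m\in\mathbb N$ and with $K_d=48\cdot2^d(3d)^4$,

$$\mathsf E\,\omega(Z_n,1/m)^4\le K_d\sum_{L\in\mathcal L_m}V_n(L)\big(V_n(L)+\delta_n^2\big). \tag{3}$$

**Theorem 2.** Suppose that (2) holds for every $n$, that $\delta_n\to0$, and that $H_n$ converges pointwise to a finite limit $H$. Suppose also that some continuous nondecreasing $G:[0,1]\to\mathbb R$ satisfies

$$\limsup_{n\to\infty}V_n(L_u(\alpha,\beta))\le G(\beta)-G(\alpha)\qquad\text{for every slab}. \tag{4}$$

Then $Z_n\to W$ weakly in $D_d(0,1)$, where $W$ is a centred Gaussian process with covariance $H$ and continuous paths.

Lachout's theorem is a special case. To state it, take integers $r,p\ge0$ with $r+p<d$ and a permutation $\psi$ of the coordinates. Let $\mathcal A_{r,p,\psi}$ be the family of boxes

$$A=\psi\big((-\infty,0)^r\times(-\infty,1)^p\times B\big),$$

where $B$ is a product of $d-r-p$ intervals $[\alpha,\beta)\subset[0,1]$. The half-open box $\varphi(A)$ is obtained by applying each $\varphi^u$ to the endpoints of the $u$-th side, with $\varphi^u(-\infty)=-\infty$. The slabs are exactly the boxes with $r=0$, $p=d-1$.

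**Corollary** ([5, Theorem 2]). Let $c_{ijn}$ and $Q$ be real numbers. For each $r,p,\psi$, let $\mu_{r,p,\psi}$ be a finite measure on the $\sigma$-field generated by $\mathcal A_{r,p,\psi}$, with continuous marginals in the coordinates of $B$. Assume, for all values of the indices:

(i) $F_n(\varphi_{ijn}(A))\le c_{ijn}\,\mu_{r,p,\psi}(A)$ for $A\in\mathcal A_{r,p,\psi}$;

(ii) $\sum_{i,j}a_{ijn}^2c_{ijn}\le Q$ and $\sum_i\big(\sum_j|a_{ijn}|c_{ijn}\big)^2\le Q$;

(iii) $F_n(\varphi_{ijn}(A)\cap\varphi_{iln}(A'))=0$ for $j\ne l$ and $A,A'\in\mathcal A_{r,p,\psi}$;

(iv) $\delta_n\to0$;

(v) $H_n$ converges pointwise to a finite limit $H$.

Then $Z_n$ converges weakly in $D_d(0,1)$ to a centred Gaussian process with covariance $H$.

The proof will use (i) and (iii) only for slabs, and it does not need the second inequality in (ii). All proofs are in Section 4, which is independent of Section 3.

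## 3. APPLICATIONS

The weaker hypotheses of Theorem 2 are useful for the regression processes of [5]. Let $e_1,e_2,\dots$ be i.i.d. errors in $\mathbb R^d$ with distribution function $F$.

**Case 1.** Let the marginals $F^u$ of $F$ be continuous, and let the nonrandom shifts $b_{in}\in\mathbb R^d$ satisfy $\max_{i\le n}|b_{in}|\to0$. Identify $[-\infty,\infty]$ with $[0,1]$ through an increasing homeomorphism $\tau:[0,1]\to[-\infty,\infty]$. Then

$$n^{-1/2}\sum_{i=1}^n\big(I(e_i<x+b_{in})-F(x+b_{in})\big),\qquad x\in[-\infty,\infty]^d,$$

converges weakly in $D_d(0,1)$ to a centred Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$.

*Proof.* Here $k(i,n)=1$, so (2) is void, and $\delta_n=n^{-1/2}$. The marginals are uniformly continuous, so $F(x+b_{in})-F(x)\to0$ uniformly in $i$ and $x$. This gives the limit of the covariances. It also gives (4) with $G=\sum_uF^u\circ\tau$. Theorem 2 applies. □

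In [5, Case 2], centred processes of this form are treated under the additional assumption that one finite measure dominates all small translates of $F$.

## 4. PROOFS OF THEOREMS

The indicators in (1) are continuous from below in $t$ and have limits in all quadrants. By dominated convergence, the same holds for their expectations. Hence all suprema involving them may be taken over countable sets and are measurable.

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, independent of everything else.

**Lemma 1.** Let $w_i$ be real numbers and let $g_i^v:[0,1]\to\{0,1\}$ be nondecreasing functions. Then

$$\mathsf E\sup_{t\in[0,1]^d}\Big|\sum_{i=1}^n\varepsilon_iw_i\prod_{v=1}^dg_i^v(t^v)\Big|^4\le3\cdot2^d\Big(\sum_{i=1}^nw_i^2\Big)^2.$$

*Proof.* Put $M_u=\sup_t\big|\sum_i\varepsilon_iw_i\prod_{v\le u}g_i^v(t^v)\big|$ for $0\le u\le d$. Expanding the fourth power gives $\mathsf EM_0^4\le3(\sum_iw_i^2)^2$. It therefore suffices to show that

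$$P(M_u>y)\le2P(M_{u-1}>y)\qquad\text{for }y>0,\ 1\le u\le d. \tag{5}$$

Fix $u$. Any two nondecreasing $\{0,1\}$-valued functions are comparable, so we may renumber the terms to have $g_1^u\ge\dots\ge g_n^u$. Put

$$S_l(t)=\sum_{i\le l}\varepsilon_iw_i\prod_{v<u}g_i^v(t^v).$$

For each $t^u$, the indices with $g_i^u(t^u)=1$ form an initial segment. Thus $M_u\le\max_l\|S_l\|$, while $M_{u-1}=\|S_n\|$.

Let $B_l$ be the event that $l$ is the first index with $\|S_l\|>y$. Reversing the signs $\varepsilon_{l+1},\dots,\varepsilon_n$ preserves the distribution of the signs and the event $B_l$, and it turns $S_n$ into $2S_l-S_n$. These two functions have average $S_l$, so on $B_l$ at least one of them has norm greater than $y$. Hence $P(B_l)\le2P(B_l\cap\{\|S_n\|>y\})$. Summing over $l$ gives (5). □

For a slab $L=L_u(\alpha,\beta)$, define

$$R_n(L)=\sup\{|Z_n(t)-Z_n(t')|:\ t\in[0,1]^d,\ \alpha\le t^u\le\beta\},$$

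where $t'$ is the point $t$ with its $u$-th coordinate replaced by $\alpha$.

**Lemma 2.** Under (2), $\ \mathsf ER_n(L)^4\le48\cdot2^d\,V_n(L)\big(V_n(L)+\delta_n^2\big)$.

*Proof.* We omit the index $n$. For $\alpha\le t^u\le\beta$, monotonicity of the $\varphi_{ij}$ gives $Z(t)-Z(t')=\sum_i(f_i(t)-\mathsf Ef_i(t))$, where

$$f_i(t)=\sum_ja_{ij}\,I(X_i\in\varphi_{ij}(L))\prod_{v=1}^dI\big(X_i^v<\varphi_{ij}^v(t^v)\big).$$

By (2), almost surely $X_i$ lies in at most one of the sets $\varphi_{ij}(L)$. So, once $X_i$ is fixed, $f_i$ has the form $w_i\prod_vg_i^v(t^v)$ of Lemma 1, with

$$w_i=\sum_ja_{ij}I(X_i\in\varphi_{ij}(L)),\qquad|w_i|\le\delta,\qquad\sum_i\mathsf Ew_i^2=V(L).$$

Let $(\tilde f_i)$ be an independent copy of $(f_i)$. The differences $f_i-\tilde f_i$ are independent and symmetric. By the inequalities of Jensen and Minkowski,

$$\mathsf ER(L)^4\le\mathsf E\Big\|\sum_i(f_i-\tilde f_i)\Big\|^4=\mathsf E\Big\|\sum_i\varepsilon_i(f_i-\tilde f_i)\Big\|^4\le16\,\mathsf E\Big\|\sum_i\varepsilon_if_i\Big\|^4.$$

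Lemma 1, applied conditionally on the $X_i$, bounds the right side by $48\cdot2^d\,\mathsf E(\sum_iw_i^2)^2$. Since the $w_i$ are independent,

$$\mathsf E\Big(\sum_iw_i^2\Big)^2\le\Big(\sum_i\mathsf Ew_i^2\Big)^2+\sum_i\mathsf Ew_i^4\le V(L)^2+\delta^2V(L).\qquad\square$$

**Proof of Theorem 1.** Put $R=\max_{L\in\mathcal L_m}R_n(L)$. Let $s$ and $t$ differ only in the $u$-th coordinate, and by less than $1/m$. Then $s^u$ and $t^u$ lie in one interval $[\frac{q-1}m,\frac qm]$ or in two adjacent ones. Passing through the left endpoints of these intervals gives $|Z_n(t)-Z_n(s)|\le3R$. Changing the coordinates one at a time, we obtain $\omega(Z_n,1/m)\le3dR$. Now use $R^4\le\sum_{L\in\mathcal L_m}R_n(L)^4$ and Lemma 2. □

The passage from (3) to weak convergence uses two standard facts.

(A) Random elements $Y_n$ of $C$ converge weakly in $C$ if their finite-dimensional distributions converge and $\lim_m\limsup_nP(\omega(Y_n,1/m)>y)=0$ for every $y>0$. This is the Arzelà–Ascoli theorem combined with Prokhorov's theorem; see [3, Chapter 16].

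(B) If $Y_n\to W$ weakly in $C$ and $\|Z_n-Y_n\|\to0$ in probability, then $Z_n\to W$ weakly in $D_d(0,1)$. This is Slutsky's lemma [2, Theorem 3.1], since the Skorokhod distance is at most the uniform distance.

**Proof of Theorem 2.** The $n$ summands of $Z_n(t)$ indexed by $i$ are independent, centred, and bounded by $\delta_n\to0$. Since $H_n\to H$, Lindeberg's theorem shows that the finite-dimensional distributions converge to the centred Gaussian ones with covariance $H$.

By (3), (4) and the uniform continuity of $G$,

$$\begin{aligned}
\limsup_{n\to\infty}\mathsf E\,\omega(Z_n,1/m)^4&\le dK_d\sum_{q=1}^m\Big(G\big(\tfrac qm\big)-G\big(\tfrac{q-1}m\big)\Big)^2\\
&\le dK_d\,\big(G(1)-G(0)\big)\max_q\Big(G\big(\tfrac qm\big)-G\big(\tfrac{q-1}m\big)\Big)\xrightarrow[m\to\infty]{}0.
\end{aligned}\tag{6}$$

Let $Y_n\in C$ be the multilinear interpolation of $Z_n$ on the grid $\{0,\frac1n,\dots,1\}^d$. Each $Y_n(t)$ is a convex combination of values $Z_n(z)$ with $\max_u|z^u-t^u|<1/n$. Therefore, for $n\ge m$,

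$$\|Y_n-Z_n\|\le\omega(Z_n,1/m),\qquad\omega(Y_n,1/m)\le3\,\omega(Z_n,1/m).$$

By (6) and the first inequality, $\|Y_n-Z_n\|\to0$ in probability, so $Y_n$ has the same finite-dimensional limits as $Z_n$. By (6), the second inequality and (A), $Y_n$ converges weakly in $C$. Its limit $W$ is thus a continuous centred Gaussian process with covariance $H$. Fact (B) finishes the proof. □

**Proof of the Corollary.** Condition (2) is (iii) with $r=0$, $p=d-1$ and $A=A'$. For each $u$, choose $\psi$ that moves the last coordinate to position $u$, and put $G_u(\beta)=\mu_{0,d-1,\psi}(L_u(0,\beta))$. This marginal is nondecreasing, and it is continuous by assumption. By (i) and the first inequality in (ii),

$$V_n(L_u(\alpha,\beta))\le|Q|\,\big(G_u(\beta)-G_u(\alpha)\big)\qquad\text{for every }n. \tag{7}$$

Hence (4) holds with $G=|Q|\sum_uG_u$, and Theorem 2 applies. □

**Remark.** One may also require elements of $D_d(0,1)$ to have no jump at the lower faces $\{t^u=0\}$. The Corollary holds under this convention too. Indeed, for fixed $n$ the variables $R_n(L_u(0,\beta))$ decrease as $\beta\downarrow0$, and by (7) and Lemma 2 their limit is almost surely zero.
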